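# On the Number of Binary Quantizers That Maximize Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input $X$ with $m$ values is sent over a channel whose continuous output $Y$ is not independent of $X$. The output is quantized to one bit $Z$ so as to maximize $I(X;Z)$. The optimal quantizer need not be unique, even for $m=2$. We ask whether a small change of the input distribution always breaks the tie. We show that every channel has at most $2^{m-1}-1$ optimal quantizers for almost every input distribution. For $m=2$, the optimal quantizer is unique for all but countably many input distributions. For every $m\ge3$, however, ties can persist. We construct channels with $2^{m-2}$ optimal quantizers, and channels with at least $(1-2e^{-c_0m})2^{m-1}$ of them, at every input distribution in an open set. Here $c_0>0$ is an absolute constant, so the upper bound is asymptotically exact. For $m=3$ the exact bound is two.

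## I. Introduction

A receiver that keeps one bit of each observation must decide which outputs to merge. When the input distribution (the prior) is given, a natural criterion is the mutual information between the input and the retained bit. The resulting problem is not concave, so it is not clear how many solutions it has.

Nguyen and Nguyen [1] studied binary inputs. They showed that an optimal quantizer compares the likelihood ratio with a constant $r^*$, and they stated that $r^*$ is unique. The uniqueness statement fails for some channels (Example 1). But that counterexample relies on an exact symmetry, which any change of the prior destroys. This suggests a question: *for a fixed channel, is the optimal binary quantizer unique for a typical prior, and if not, how many can there be?*

Let $N(m)$ be the least number such that every nontrivial channel with $m$ inputs has at most $N(m)$ optimal binary quantizers for almost every prior. It is not evident that $N(m)$ is finite. We prove that

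$$N(2)=1,\qquad N(3)=2,\qquad \max\{2^{m-2},\,(1-2e^{-c_0m})2^{m-1}\}\le N(m)\le 2^{m-1}-1,$$

where $c_0>0$ is an absolute constant. In particular, $N(m)\sim2^{m-1}$.

The upper bound counts the ways of splitting the *input* alphabet in two. A quantizer splits the inputs into those that make $Z=1$ more likely than average and those that make it less likely. For a typical prior, no two optimal quantizers have the same split. The lower bound shows that nearly all splits can be optimal at once, and remain so under every small change of the prior.

Section II reviews earlier work, and Section III fixes the model. Section IV gives two structural lemmas. Section V proves the upper bounds, and Section VI proves the lower bounds. Section VII contains examples.

## II. Related Work

Burshtein et al. [3] showed that optimal partitions for concave impurity functions can be taken to have convex cells in the space of posteriors. Kurkoski and Yagi applied this to binary-input channels with discrete [4] and continuous [5] outputs. Our Lemma 1 is a version of this known structure. The journal version [2] of [1] replaces the uniqueness claim by necessary conditions and a search over all local optima. A later paper [6] gives a necessary condition and an algorithm for single-threshold quantizers with larger input alphabets.

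Dependence on the prior has been studied for one-dimensional posteriors. Zimmermann [7] showed that the entropy-optimal split of two classes moves monotonically with the class weights, which is closely related to our case $m=2$. Lyu, Suen and Zhang [8] proved monotonicity results for optimal interval partitions. Both works use the order of the real line, which posteriors lack when $m\ge3$.

The general route to almost-everywhere uniqueness is the envelope argument [9]: at a typical parameter value, all optimizers give the objective the same derivative in the parameter. Cox [10] deduces uniqueness when this derivative separates the candidates. We start from the same argument, but for $m\ge3$ the derivative does not separate quantizers (Example 2). We determine how badly it can fail to do so. We know of no earlier finite upper bound on $N(m)$ for $m\ge3$, and of no earlier ties on an open set of priors.

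## III. Problem Description

The input takes values in $\{1,\dots,m\}$, with prior $p$ in the open simplex. Given $X=x$, the output has density $\phi_x$ on $\mathbb R$. We assume only that the channel is *nontrivial*, meaning that these $m$ distributions are not all equal.

A binary quantizer is a measurable set $A$, with $Z=1$ exactly when $Y\in A$. In counting quantizers, we identify $A$ with its complement and ignore sets of probability zero. The channel from $X$ to $Z$ is given by the vector $w=w(A)$, where $w_x=\int_A\phi_x$.

Let $H$ be the binary entropy and $d(\cdot\|\cdot)$ the binary relative entropy, both in nats. For every $t\in(0,1)$, we have the standard identity

$$I(p,w)=H(p\cdot w)-\sum_xp_xH(w_x)=\sum_xp_x\,d(w_x\|t)-d(p\cdot w\|t).\tag{1}$$

The range of a finite-dimensional vector measure is compact [11]. Hence $V(p)=\max_AI(p,w(A))$ is attained, and it is positive. A maximizer is called *optimal*.

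Our constructions also use finitely many outputs of positive probability. Each can be replaced by a unit interval on which all densities are constant. By Lemma 1(a) below, no optimal quantizer cuts such an interval, so the optimal quantizers are unchanged.

## IV. Optimal Quantizer Structure

For a nonconstant vector $w$, we use the following notation.

1. $q=p\cdot w$ is the probability that $Z=1$.
2. The *profile* $g$ and the *signs* $\sigma$ are $g_x=d(w_x\|q)$ and $\sigma_x=\operatorname{sgn}(w_x-q)$. Complementing $A$ preserves $g$ and reverses $\sigma$. The pair $\{\sigma,-\sigma\}$ is the *split*.
3. If $w\in(0,1)^m$, put $u_x=\ell(w_x)-\ell(q)$, where $\ell(t)=\ln\frac t{1-t}$. Then $\partial I/\partial w_x=p_xu_x$. The *score* of an output with posterior $\xi$ is $\xi\cdot u$.
4. $\rho(t)=\sqrt{t(1-t)}$ and $\kappa(t)=2\rho'(t)=(1-2t)/\rho(t)$. The function $\kappa$ decreases strictly from $+\infty$ to $-\infty$.

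**Lemma 1.**

(a) $I(p,\cdot)$ is strictly convex on every segment in $[0,1]^m$ that contains a nonconstant vector. Its Hessian is positive definite at every nonconstant $w\in(0,1)^m$.

(b) Two optimal sets with the same vector $w$ coincide almost surely.

(c) Suppose $A$ maximizes $I$ among the sets that agree with it outside a set $\mathcal Y$ of outputs, and $w(A)\in(0,1)^m$ is nonconstant. Then, almost surely on $\mathcal Y$, the score is positive on $A$ and negative off $A$.

*Proof.* See Appendix A. ∎

For a number $g>0$, let $c^+(t,g)>t$ and $c^-(t,g)<t$ solve $d(c\|t)=g$. They exist for $t\le e^{-g}$ and $t\ge1-e^{-g}$, respectively. The *curve* of a nonzero profile and its signs is

$$c_x(t)=c^{\sigma_x}(t,g_x),\qquad\text{with } c_x(t)=t\text{ if }g_x=0.$$

Its domain is an interval.

**Lemma 2.** For every curve and every prior, $(p\cdot c(t)-t)/\rho(t)$ is strictly decreasing. Consequently, at a given prior, a nonconstant $w$ is determined by its profile and signs.

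*Proof.* Substituting $r=t+s\rho(t)$ in $d(c\|t)=\int_t^c\frac{c-r}{r(1-r)}\,dr$ gives

$$d(t+z\rho(t)\,\|\,t)=G(\kappa(t),z),\qquad G(\kappa,z)=\int_0^z\frac{z-s}{1+\kappa s-s^2}\,ds.\tag{2}$$

For $z>0$, the function $G$ is strictly increasing in $z$ and strictly decreasing in $\kappa$.

Fix $g>0$ and put $z^\pm(t)=(c^\pm(t,g)-t)/\rho(t)$. If $t<t'$ and $z^+(t)\le z^+(t')$, then

$$g=G(\kappa(t),z^+(t))<G(\kappa(t'),z^+(t))\le G(\kappa(t'),z^+(t'))=g,$$

which is impossible. So $z^+$ is strictly decreasing, and so is $z^-(t)=-z^+(1-t)$. Averaging over $x$ proves the first claim.

A vector with the given profile and signs satisfies $w=c(q)$ and $p\cdot c(q)=q$. By the first claim, the last equation has at most one root. ∎

Where $g_x>0$ and $0<c_x<1$, implicit differentiation gives

$$\dot c_x(t)=\frac{c_x-t}{t(1-t)\,(\ell(c_x)-\ell(t))}>0.\tag{3}$$

## V. The Number of Optimal Quantizers for a Typical Prior

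**Theorem 1.** For every nontrivial channel, $V$ is differentiable at almost every prior. At each such prior, all optimal quantizers have the same profile, and no two have the same split. In particular, there are at most $2^{m-1}-1$ of them.

*Proof.* For each quantizer, $H(X|Z)$ is concave in $p$. Thus $V$ minus the entropy of $p$ is a maximum of convex functions, and is convex. A finite convex function is differentiable almost everywhere, and in one variable it is differentiable outside a countable set [12, Section 25].

Let $V$ be differentiable at $p$, and let $w$ be optimal there, with profile $g$. By (1) with $t=q$,

$$V(p')\ge I(p',w)=p'\cdot g-O(|p'-p|^2),$$

with equality at $p'=p$. Hence $p'\mapsto p'\cdot g$ is the tangent plane of $V$ at $p$. Its values at the vertices of the simplex determine $g$.

By Lemma 2 and Lemma 1(b), an optimal quantizer is now determined by its split. The signs are nonzero exactly on the support of $g$. Both signs occur, because $\sum_xp_x(w_x-q)=0$. This leaves at most $(2^m-2)/2$ splits. ∎

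**Corollary 1.** Consider a nontrivial channel.

(a) If $m=2$, the optimal quantizer is unique for all but countably many priors.

(b) If the conditional distribution functions satisfy $F_1\ge\dots\ge F_m$, then for almost every prior at most $m-1$ quantizers are best among those with a single threshold.

*Proof.* Part (a) is the one-variable case of the proof above. For (b), apply that proof to the supremum over half-lines. The vector $w=(F_x(h))_x$ is nonincreasing in $x$, so a given profile allows at most $m-1$ sign vectors. Nested sets with the same $w$ coincide almost surely. ∎

**Remark.** The argument applies to any fixed class of quantizers on which $I$ is not identically zero, provided we count vectors $w$ up to $w\mapsto\mathbf 1-w$. For binary inputs and any given number of thresholds, the best overall channel matrix is therefore unique up to relabeling, whenever it exists, outside a countable set of priors.

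For three inputs, one of the three splits is always missing.

**Theorem 2.** If $m=3$ and $V$ is differentiable at $p$, there are at most two optimal quantizers.

*Proof.* Write $\alpha=c^+(t,g)-t$ and $\beta=t-c^-(t,g)$. Appendix B proves that

$$\alpha-\beta<(1-t)g,\qquad (1-t)g<\beta,\tag{4}$$

each whenever its terms exist. In particular $\alpha<2\beta$, a weak form of the Majani–Rumsey bound on capacity-achieving binary inputs [13].

Suppose all three splits occur. The common profile is then positive, and we may assume $g_1,g_2\le g_3$. Orient quantizer $i$ so that only input $i$ has sign $+$, and let $q_i$ be its output probability. We may assume $q_1\le q_2$. Let $\alpha_x,\beta_x$ correspond to $g_x$.

First take $t=q_1$. The quantities $\alpha_1,\alpha_2,\beta_1,\beta_2,\beta_3$ all exist, since $q_1\le q_2$ and $g_1\le g_3$. Quantizer 1, and Lemma 2 applied to the curve of quantizer 2, give

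$$p_1\alpha_1=p_2\beta_2+p_3\beta_3,\qquad p_2\alpha_2\ge p_1\beta_1+p_3\beta_3.$$

Adding these and using (4), we obtain $2p_3g_3<p_1g_1+p_2g_2$.

Now take $t=q_3$, where $p_3\alpha_3=p_1\beta_1+p_2\beta_2$. For $i=1,2$, convexity of $d(\cdot\|t)$ and (4) give $g_3/\alpha_3\ge g_i/\alpha_i>g_i/(2\beta_i)$. Hence $2p_3g_3>p_1g_1+p_2g_2$, a contradiction. ∎

## VI. Channels with Persistent Ties

Theorem 1 shows that quantizers tied on an open set must share a profile at almost every prior in it. Our main tool is a partial converse. It turns a tie with a common profile, at one prior, into a tie on a neighborhood.

**Lemma 3.** Suppose a channel with finitely many outputs has exactly $n$ optimal quantizers $A_1,\dots,A_n$ at a prior $p^0$. Denote their data by $w^i,q_i,u^i$, and their curves by $c^i$. Assume the following.

(i) They have the same profile, and all its entries are positive.

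(ii) For each $i$ there are two outputs, both of positive probability under every input, that are separated by $A_i$ and by no other $A_k$.

(iii) $\gamma_{ik}:=\sum_xp^0_x\,u^i_x\,\dot c^k_x(q_k)\ne0$ whenever $i\ne k$.

Then some continuous-output channel with the same inputs has exactly $n$ optimal quantizers at every prior in a neighborhood of $p^0$.

*Proof.* See Appendix C. ∎

**Theorem 3.** For every $m\ge3$, some channel has exactly $2^{m-2}$ optimal quantizers at every prior near the uniform one. Each of them uses a single threshold.

*Proof.* Let $p^0$ be uniform and let $\delta>0$ be small. Set $g_1=g_2=\delta^2/2$ and $g_x=4^{-x}\delta^4/2$ for $x\ge3$. Consider the $n=2^{m-2}$ sign vectors with $\sigma_1=+$ and $\sigma_2=-$.

By (2), $G=z^2/2-\kappa z^3/6+O(z^4)$. Hence $z^\pm=\pm\sqrt{2g}+\kappa g/3+O(g^{3/2})$, uniformly for $t$ in compact subsets of $(0,1)$. Along the curve with signs $\sigma$, the coordinates $z_x=(c_x-t)/\rho$ therefore satisfy

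$$\sum_xz_x=\delta^2\Big(\frac{\kappa(t)}3+\sum_{x\ge3}\sigma_x2^{-x}\Big)+O(\delta^3).$$

So each equation $p^0\cdot c(t)=t$ has a root, and the $n$ roots tend to distinct points of $(0,1)$ as $\delta\to0$. Order them as $q_1<\dots<q_n$. With $e_x$ denoting the unit vectors, the corresponding points of the curves are

$$w^i=q_i\mathbf 1+\delta\rho(q_i)(e_1-e_2)+O(\delta^2).$$

Put $q_0=0$, $q_{n+1}=1$, $w^0=0$ and $w^{n+1}=\mathbf 1$. The positive vectors $w^j-w^{j-1}$ define a channel with outputs $j=1,\dots,n+1$.

For a proper nonempty set $A$ of outputs, let $T$ be the limit of $\bigcup_{j\in A}(q_{j-1},q_j)$, and let $|T|$ be its length. Taylor expansion of (1) gives

$$I(p^0,w(A))=\frac{\delta^2}m\left(\frac{\int_T\rho'}{\rho(|T|)}\right)^2+o(\delta^2).$$

Since $\rho'$ is strictly decreasing, $|\int_T\rho'|\le\rho(|T|)$, with equality only for an initial or final interval. For small $\delta$, every optimal quantizer is thus one of the sets $A_i=\{1,\dots,i\}$. Each $A_i$ has profile exactly $g$ and information exactly $p^0\cdot g$, so all are optimal.

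Condition (i) holds, and the outputs $i$ and $i+1$ verify (ii). For (iii), equations (2) and (3) give

$$\rho u_x=z_x-\kappa z_x^2/2+O(\delta^3),\qquad \dot c_x=1+\kappa z_x/2+O(\delta^2).$$

As $\sum_xz_x=0$ for quantizer $i$, we obtain

$$m\rho(q_i)\gamma_{ik}=(\kappa(q_k)-\kappa(q_i))\delta^2+O(\delta^3).$$

This is positive for $k<i$ and negative for $k>i$, so Lemma 3 applies.

In the construction of Appendix C, lay out the outputs in the order $1,J_1,2,J_2,\dots,J_n,n+1$. The signs of $\gamma_{ik}$ then make every optimal set a half-line. ∎

To gain the remaining factor of two, we make all nearly balanced splits optimal at once.

**Theorem 4.** There is an absolute constant $c_0>0$ such that, for every $m\ge2$, some channel has at least $(1-2e^{-c_0m})2^{m-1}$ optimal quantizers at every prior in a nonempty open set.

The proof uses an auxiliary channel and two lemmas about it. Fix $g_*=d(0.9\|0.5)$. For $t$ near $1/2$, write $c^\pm=c^\pm(t,g_*)$ and $u^\pm=\ell(c^\pm)-\ell(t)$. Define the smooth functions

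$$\pi=\frac{t-c^-}{c^+-c^-},\qquad a=\frac{-u^-}{u^+-u^-},\qquad D=\frac{1-t}{1-\pi},\qquad R=\frac{1-c^+}{1-\pi},$$

$$\Lambda_2=\frac{(\pi-a)R}{a(1-\pi)},\qquad\Lambda_1=1-D-\pi\Lambda_2,\qquad\lambda_1=\dot\Lambda_1,\qquad\lambda_2=\dot\Lambda_2.$$

At $t=1/2$ we have $\pi=a=1/2$, $R=1/5$, $\Lambda_1=\Lambda_2=0$ and $u^\pm=\pm L$, where $L=\ln9$. By (3), $\dot c^\pm=\omega:=1.6/L$ there. At the same point,

$$\begin{aligned}\dot\pi&=\frac{1-\omega}{0.8}\approx0.3398,&\qquad-\dot a&=\frac{100\omega/9-4}{2L}\approx0.9310,\\ \lambda_2&=0.8(\dot\pi-\dot a)\approx1.0166,&\lambda_1&=2-2\dot\pi-\lambda_2/2\approx0.8122.\end{aligned}\tag{5}$$

Take $b>1/2$ close enough to $1/2$ that these four functions stay positive on $[1/2,b]$. Put $\lambda_0=1-\Lambda_1(b)-\Lambda_2(b)$ and $\theta=R(b)/\lambda_0$. Thus $\lambda_0\to1$ and $\theta\to1/5$ as $b\to1/2$.

Given a prior $p$, we specify the auxiliary channel by its output distribution and posteriors. Below, $j$ and $k$ range over the inputs, and $s\in(1/2,b]$.

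| Type | Output | Probability, or density in $s$ | Posterior $\xi$ |
|---|---|---|---|
| 0 | $j$ | $\lambda_0p_j$ | $(1-\theta)e_j+\theta p$ |
| 1 | $(s,j)$ | $\lambda_1(s)p_j$ | $\big(1-\frac{a(s)}{\pi(s)}\big)e_j+\frac{a(s)}{\pi(s)}p$ |
| 2 | $(s,j,k)$ | $\lambda_2(s)p_jp_k$ | $(1-a(s))e_j+a(s)e_k$ |

For each type and each $s$, the posteriors average to $p$. So the table defines a channel, in which the type and $s$ are independent of $X$. We call $j$ the *label* of the output.

For a set $S$ of inputs with $p(S)=\pi(t)$ and $t\in[1/2,b]$, let $A_S$ be the set of outputs with $\xi(S)>a(t)$.

**Lemma 4.** For $b$ close to $1/2$, the set $A_S$ consists of

- all outputs with label in $S$,
- the type-1 outputs with $s<t$, and
- the type-2 outputs with $s<t$ and $k\in S$.

It has $q=t$, with $w_x=c^+(t)$ on $S$ and $w_x=c^-(t)$ off $S$. Hence its profile is $g_*\mathbf 1$, its information is $g_*$, and its score is $(u^+(t)-u^-(t))(\xi(S)-a(t))$.

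*Proof.* See Appendix D. ∎

**Lemma 5.** There are absolute constants $1/2<b'<b$ with the following property, for all $m$ and $p$. Let $p(S)\ge1/2$. Suppose that a set $B$ contains an output of type 0, or an output with $s\ge b'$, exactly when its label is in $S$. Then $I(p,w(B))\le g_*$. Equality requires $p(S)\le\pi(b)$ and $B=A_S$.

*Proof.* See Appendix E. ∎

*Proof of Theorem 4.* Put $\tau=\pi(b')-1/2$. Choose $p$ with $\sum_xp_x^2<2/m$, such that the numbers $p(S)$ are distinct and differ from $1/2+\tau$. In particular, none equals $1/2$. These properties, and the family

$$\mathcal S=\{S:\ 1/2<p(S)<1/2+\tau\},$$

are unchanged by small perturbations of $p$.

For a uniformly random subset $S$, Hoeffding's inequality gives

$$P(|p(S)-1/2|\ge\tau)\le2\exp\Big(-2\tau^2\Big/\sum_xp_x^2\Big)\le 2e^{-\tau^2m}.$$

Hence $n=|\mathcal S|\ge(1-2e^{-\tau^2m})2^{m-1}$. We take $c_0=\tau^2$ and may assume $n\ge1$.

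List $\mathcal S$ as $S_1,\dots,S_n$, with $p(S_i)=\pi(t_i)$ and $1/2=t_0<t_1<\dots<t_n<b'$. Form a finite channel from the auxiliary one in two steps. Merge each output with $s\ge t_n$ into the type-0 output with the same label. In the remaining outputs, replace $s$ by the interval $[t_{i-1},t_i)$ that contains it.

By Lemma 4, each $A_{S_i}$ is a quantizer of the finite channel, while no $A_S$ with $p(S)>\pi(t_n)$ is. By Lemma 5, its optimal quantizers are exactly $A_{S_1},\dots,A_{S_n}$. We check the conditions of Lemma 3.

Condition (i) is part of Lemma 4.

For (ii), take $j\notin S_i$. Use the type-1 outputs with label $j$ and intervals $[t_{i-1},t_i)$ and $[t_i,t_{i+1})$. If $i=n$, use the merged type-0 output as the second one. Both have positive posteriors. The set $A_{S_k}$ contains the first exactly when $j\in S_k$ or $k\ge i$. It contains the second exactly when $j\in S_k$ or $k>i$. So only $A_{S_i}$ separates them.

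For (iii), write $S=S_i$ and $T=S_k$. By (7) in Appendix D, the probability vector proportional to $(p_x\dot c^k_x(t_k))_x$ gives mass $a(t_k)$ to $T$. Thus $\gamma_{ik}$ has the sign of

$$a(t_k)\,p(S\mid T)+(1-a(t_k))\,p(S\mid T^c)-a(t_i).\tag{6}$$

Recall that $a$ is decreasing and that $a<1/2<\pi$ on $(1/2,b]$. So (6) is negative if $S\subset T$, and positive if $T\subset S$ or $T^c\subseteq S$.

In all other cases, the four intersections of $S,S^c$ with $T,T^c$ are nonempty, since $p(S),p(T)>1/2$. Move prior mass $\epsilon$ from $T\setminus S$ to $S\cap T$, and the same amount from $S\setminus T$ to $(S\cup T)^c$. This preserves $t_i$ and $t_k$, and changes (6) by

$$\epsilon\Big(\frac{a(t_k)}{\pi(t_k)}-\frac{1-a(t_k)}{1-\pi(t_k)}\Big)\ne0.$$

Near $p$, the zero set of (6) is therefore closed and nowhere dense. There are finitely many pairs $(i,k)$, so we can choose $p$ at the outset to avoid all these sets. Lemma 3 completes the proof. ∎

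## VII. Examples

**Example 1 (exceptional priors occur for binary inputs).** Let $\phi_1$ be the equal mixture of Gaussian densities with means $-1$ and $0$ and common variance $v$. Let $\phi_2(y)=\phi_1(-y)$, and take the uniform prior. With $K=e^{-1/(2v)}$, the likelihood ratio is

$$\frac{\phi_1(y)}{\phi_2(y)}=\frac{1+Ke^{-y/v}}{1+Ke^{y/v}}.$$

Its derivative is negative everywhere, so the assumptions of [1] hold. By Lemma 1(c), every optimal quantizer has a single threshold.

As $v\to0$, the information at threshold $0$ tends to $0.189$ bits, that of a binary symmetric channel with crossover probability $1/4$. At threshold $1/2$ it tends to $0.311$ bits, that of a Z-channel with crossover probability $1/2$. For small $v$, an optimal threshold $h$ is therefore nonzero, and by symmetry $-h$ is also optimal.

This contradicts Corollary 1(b) and Theorem 3 of [1]. Their proof relies on Lemma 1 of [1], in which the ratio of the two derivatives is inverted.

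**Example 2 (the profile alone is not enough).** Take an erasure channel with erasure probability $1/2$ on inputs 1 and 2, and add an input 3 that is always erased. Let $p=(2/5,2/5,1/5)$.

The quantizers with $w=(1/2,0,0)$ and $w=(0,1/2,0)$ both have $q=1/5$. Since $d(1/2\|1/5)=d(0\|1/5)=\ln(5/4)$, they have the same profile. Each retains $0.322$ bits, while the only other nontrivial quantizer retains $0.171$ bits. So $V$ is differentiable at $p$, and yet two quantizers are optimal.

## VIII. Conclusion

For almost every prior, an optimal binary quantizer is determined by the way it splits the input alphabet. This gives uniqueness for binary inputs and the bound $2^{m-1}-1$ in general. For three or more inputs, ties can survive every small change of the prior, and the bound is asymptotically exact. We have not determined $N(m)$ exactly for $m\ge4$, nor whether a finite bound holds for quantizers with more than two levels.

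## Appendix

### A. Proof for Lemma 1

(a) In the interior of a segment with direction $v\neq0$, the second derivative of $I$ is

$$\sum_{x:\,v_x\ne0}\frac{p_xv_x^2}{w_x(1-w_x)}-\frac{(p\cdot v)^2}{q(1-q)}.$$

By Cauchy–Schwarz, $(p\cdot v)^2$ is at most the first sum times $\sum_xp_xw_x(1-w_x)$. The latter factor is less than $q(1-q)$ when $w$ is nonconstant, so the second derivative is then positive. A segment that contains a nonconstant vector contains at most one constant vector.

(b) Let $w(A)=w(B)=w$, and put $v=w(A\setminus B)=w(B\setminus A)$. The sets $A\cup B$ and $A\cap B$ have vectors $w\pm v$. By (a), optimality forces $v=0$.

(c) Adding to $A$ a non-null set of outputs with nonnegative scores has a nonnegative first-order effect on $I$. By (a), it increases $I$ strictly. The same holds for removing a non-null set with nonpositive scores. ∎

### B. Proof for (4)

In $d(c\|t)=\int_t^c\frac{c-r}{r(1-r)}\,dr$, compare $1-r$ with $1-t$. For $c>t$ this gives

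$$(1-t)\,d(c\|t)>c\ln\frac ct-(c-t)\ge\frac{(c-t)^2}{c+t},$$

where we used $\ln y\ge2(y-1)/(y+1)$ for $y\ge1$. For $c<t$, both inequalities reverse. Since $\beta\le t$, it follows that

$$\frac{\alpha^2}{2t+\alpha}<(1-t)g<\frac{\beta^2}{2t-\beta}\le\beta.$$

This contains the second inequality of (4). It also gives $\alpha^2-\beta^2<(1-t)g\,(\alpha+\beta)$, which is the first. ∎

### C. Proof for Lemma 3

**Construction.** Let $g$ be the common profile. By (ii), each $w^i$ lies in $(0,1)^m$, so $c^i$ is smooth near $q_i$.

Adjoin $n$ disjoint intervals of new outputs. The interval $J_k$ is a copy of $[q_k-\epsilon,q_k+\epsilon]$, and input $x$ has density $\dot c^k_x(t)$ on it. This density is positive by (3). For $t\in J_i$, put

$$B_i(t)=A_i\ \cup\bigcup_{k\ne i:\ \gamma_{ik}>0}J_k\ \cup\ \{s\in J_i:s\le t\}.$$

Restore total probability one by subtracting the added mass from one old output that is positive under every input. Then, for each $i$, transfer a signed probability vector of size $O(\epsilon)$ between the two outputs in (ii), so that $w(B_i(q_i))=w^i$. This transfer does not affect $w(B_k(t))$ for $k\ne i$.

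For small $\epsilon$, all altered probabilities stay positive. We obtain a channel in which

$$w(B_i(t))=c^i(t)\qquad\text{for all }t\in J_i.$$

**Form of the optimal sets.** By (1), $I(p^0,c^i(t))$ has a maximum at $t=q_i$. Its second derivative there is

$$\sum_xp^0_xu^i_x\,\ddot c^i_x(q_i)+\nabla_w^2I(\dot c^i,\dot c^i)\le0.$$

The Hessian term is positive by Lemma 1(a), so the first sum is negative.

Let $\epsilon$ and $|p-p^0|$ be small, and let $B$ be optimal for the new channel at $p$. The old channel has finitely many quantizers, so its suboptimal ones fall short by a fixed amount. Hence, after complementing if necessary, the old outputs in $B$ form some $A_i$, and $w(B)=w^i+O(\epsilon)$.

On $J_k$, the score of $B$ has the sign of $\sum_xp_xu_x(B)\,\dot c^k_x(t)$. By continuity, this has the sign of $\gamma_{ik}$ when $k\ne i$. When $k=i$, it is strictly decreasing in $t$, by the negativity just proved. Lemma 1(c) now gives $B=B_i(t)$ for some $t\in J_i$.

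**The tie.** Fix such an $\epsilon$. By (1),

$$I(p,c^i(t))=p\cdot g-d(p\cdot c^i(t)\,\|\,t).$$

By Lemma 2, $p^0\cdot c^i(t)-t$ has opposite signs at the two ends of $J_i$. This remains true for all $p$ near $p^0$. Thus $p\cdot c^i(t)=t$ has a root in $J_i$, and the root is unique by Lemma 2.

Each of the $n$ families therefore attains the same maximum $p\cdot g$, exactly once. The resulting quantizers are distinct because the $A_i$ are. ∎

### D. Proof for Lemma 4

Since $t=\pi c^++(1-\pi)c^-$, equation (3) gives $\pi u^+\dot c^++(1-\pi)u^-\dot c^-=0$. Equivalently,

$$\pi\dot c^+=a\,\big(\pi\dot c^++(1-\pi)\dot c^-\big).\tag{7}$$

Differentiate the expression for $t$ and use $D-R=c^+-c^-$. Together with (7), this yields $1-\dot\pi(D-R)=\pi\dot c^+/a$. Also, $\lambda_1+\pi\lambda_2=-\dot D-\dot\pi\Lambda_2$. Therefore

$$(1-\pi)(\lambda_1+\pi\lambda_2)=1-\dot\pi(D-R)-\frac\pi a\dot\pi R=\frac\pi a(\dot c^+-\dot\pi R)=-\frac\pi a(1-\pi)\dot R.$$

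Integrating, and using $\lambda_0\theta=R(b)$, we get

$$\lambda_0\theta+\int_t^b\Big(\frac a\pi\lambda_1+a\lambda_2\Big)ds=R(t).\tag{8}$$

An output with label in $S$ has $\xi(S)>1/2\ge a(t)$. For a label outside $S$, the values of $\xi(S)$ in the three types are

$$\theta\pi(t),\qquad \pi(t)\frac{a(s)}{\pi(s)},\qquad a(s)\mathbf 1_{\{k\in S\}}.$$

The first is close to $0.1$, and both $a/\pi$ and $a$ are strictly decreasing. This proves the description of $A_S$.

With all functions evaluated at $t$, that description and (8) give

$$P(Y\notin A_S)=(1-\pi)(1-\Lambda_1-\pi\Lambda_2)=1-t,$$

$$P(Y\notin A_S,\ X\in S)=\pi(1-\pi)R=\pi(1-c^+).$$

Membership in $A_S$ depends on $j$ and $k$ only through whether they lie in $S$. By the table, $P(X=x,\ Y\in A_S)/p_x$ then depends only on whether $x\in S$. The two displayed equations identify its values as $c^+$ and $c^-$. ∎

### E. Proof for Lemma 5

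**Nearly balanced sets.** Suppose $p(S)=\pi(t)$ with $t\in[1/2,b]$. We show that $A_S$ is the unique maximizer of $I$ among *all* sets whose type-0 part is $S$. Here $o(1)$ refers to $b\to1/2$, uniformly in $m$, $p$ and $S$.

Let $B$ be a maximizer, which exists by [11]. Put

$$\Delta=w(B)-w(A_S),\qquad v=u(B)-u(A_S),\qquad\bar v=p\cdot v,\qquad\|v\|^2=\sum_xp_xv_x^2.$$

Types 1 and 2 have probability $o(1)$ under every input. So both $w(B)$ and $w(A_S)$ equal $0.9+o(1)$ on $S$ and $0.1+o(1)$ off $S$. The mean value theorem gives

$$v_x=\big(\tfrac{100}9+o(1)\big)\Delta_x-(4+o(1))\,p\cdot\Delta.$$

The limiting linear map has eigenvalue $64/9$ on constants and $100/9$ on vectors of $p$-mean zero. Hence

$$\sum_xp_xv_x\Delta_x=\frac9{64}\bar v^2+\frac9{100}(\|v\|^2-\bar v^2)+o(1)\|v\|^2.\tag{9}$$

We now bound the same sum from above. It equals $\mathbb E[(\mathbf 1_B-\mathbf 1_{A_S})\,\xi\cdot v]$. Let $f$ be the score of $A_S$, so that the score of $B$ is $f+\xi\cdot v$. By Lemmas 1(c) and 4, $-f$ lies between $0$ and $\xi\cdot v$ almost surely where the two sets differ.

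Consider a portion of the output distribution on which the law of $f$ has density at most $M$, and on which $|\xi\cdot v-\mu|\le\epsilon$. Where the sets differ, $f$ lies in a fixed interval of length at most $|\mu|+2\epsilon$. So this portion contributes at most

$$M(|\mu|+2\epsilon)^2.\tag{10}$$

Type-2 outputs with $j$ and $k$ on the same side of $S$ contribute nothing, because $|f|=L+o(1)$ and $\xi\cdot v=o(1)$. We distribute the other outputs of types 1 and 2 among the pairs $(x,x')$ with $x\in S$ and $x'\notin S$. The constants $M_1,M_2$ below are evaluated from (5).

*Type 1.* Assign to the pair a fraction $p_{x'}/(1-\pi(t))$ of the mass of the outputs $(s,x)$, and a fraction $p_x/\pi(t)$ of the mass of the outputs $(s,x')$. On these two families, $\xi(S)$ equals

$$1-(1-\pi(t))\frac{a(s)}{\pi(s)}\qquad\text{and}\qquad\pi(t)\frac{a(s)}{\pi(s)}.$$

The two values lie on opposite sides of $\pi(t)$. Each is monotone in $s$, with speed $\dot\pi-\dot a+o(1)$. So $f$ has density at most $(M_1+o(1))p_xp_{x'}$, where

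$$M_1=\frac{\lambda_1}{L(\dot\pi-\dot a)}<0.3.$$

In (10) we may take $\mu=\bar v$ and $\epsilon=o(1)(|v_x|+|v_{x'}|+|\bar v|)$.

*Type 2.* Assign to the pair the outputs $(s,x,x')$ and $(s,x',x)$. On them, $\xi(S)$ equals $1-a(s)$ and $a(s)$, which lie on opposite sides of $1/2$. So $f$ has density at most $(M_2+o(1))p_xp_{x'}$, where

$$M_2=\frac{\lambda_2}{2L|\dot a|}<0.25.$$

In (10) we may take $\mu=(v_x+v_{x'})/2$ and $\epsilon=o(1)(|v_x|+|v_{x'}|)$. Note that $\mu^2\le(v_x^2+v_{x'}^2)/2$.

Summing (10) over all pairs, and using $p(S)=1/2+o(1)$, we obtain

$$\sum_xp_xv_x\Delta_x\le\frac{M_1}4\bar v^2+\frac{M_2}4\|v\|^2+o(1)\|v\|^2.\tag{11}$$

Now $(M_1+M_2)/4<0.1375<9/64$ and $M_2/4<9/100$. For an absolute choice of $b$, equations (9) and (11) force $v=0$. The two sets then have the same score, so $B=A_S$ almost surely.

**Unbalanced sets.** Fix this $b$, and suppose $p(S)>\pi(b)$. By (8) at $t=1/2$, the posterior given only the label $j$ is $0.8e_j+0.2p$. So the quantizer that tests whether the label lies in $S$ has information $\Psi(p(S),0.8)$. Here $\Psi(y,\nu)$ is the mutual information of two Bernoulli$(y)$ variables with correlation $\nu$, and $\Psi(1,\nu)=0$.

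Put $\chi=y(1-y)$. The four joint probabilities are $y^2+\nu\chi$, $(1-y)^2+\nu\chi$, and twice $(1-\nu)\chi$. Both $\Psi$ and $\partial_\nu\Psi$ vanish at $\nu=0$, and

$$\partial_\nu^2\Psi=\frac{(1+\nu)\chi}{(1-\nu)\,(\nu+(1-\nu)^2\chi)}.$$

For $0<\nu<1$ this is strictly increasing in $\chi$. Hence

$$\Psi(p(S),0.8)\le\Psi(\pi(b),0.8)<\Psi(1/2,0.8)=g_*,$$

and the gap is an absolute constant.

Each coordinate of $w(B)$ differs from that of the label test by at most $\Lambda_1(b')+\Lambda_2(b')$. By (1) and uniform continuity of $H$, an absolute choice of $b'$ close to $1/2$ gives $I(p,w(B))<g_*$. ∎
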